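# The Minimax Gap of Neural Networks in Adversarial Example Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bose et al. model transferable attacks as a game between a generator and a classifier. They prove that, against a convex hypothesis class, an attacker with no access to the target is as strong as a whitebox attacker, and they leave the case of neural networks open. We settle this case, up to logarithmic factors, for ReLU networks of bounded depth with arbitrary real weights. We compare the loss that a single attack can force on all networks of a given size with the whitebox loss of the best network that is $k$ times larger. In input dimension $d$, the worst-case gap is $\widetilde\Theta(\min\{1,d/k\})$ for cross-entropy and $\widetilde\Theta(\min\{1,\sqrt{d/k}\})$ for binary classification error. Thus any vulnerability that survives overparameterization by a factor of about $d$ can be exploited without access to the target, and no substantially smaller factor gives this guarantee. For a fixed fully connected architecture, the minimax theorem can fail completely: every network is reduced to chance by a whitebox attack, while every generator is defeated by some network.

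## 1 Introduction

Adversarial examples often fool models other than the one they were built for [25]. The adversarial example game (AEG) of Bose et al. [7] offers an explanation. A *NoBox* attacker commits to a generator of perturbations before the target is chosen from a hypothesis class, whereas a *whitebox* attacker sees the target first. Proposition 1 of [7] shows that the order of play is irrelevant when the class is convex. One attack then transfers to the entire class and achieves the whitebox value.

Networks of a given size do not form a convex class. Bose et al. expect an approximate version of their theorem to hold for networks, and leave it as an open problem. Later minimax theorems cover randomized classifiers [21] and all measurable classifiers [11, 23], but give no bound on the size of a single network at equilibrium. The general theorem of Gidel et al. [12] does concern finite networks. However, it enlarges the classifier by a factor proportional to the number of parameters of the generator, and it comes with no lower bound. This leaves open how much model capacity separates the two threat models.

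**Contributions.** We determine this quantity (Theorem 1). To bring the whitebox value within $\gamma$ of the NoBox value on every dataset, it is necessary and sufficient to enlarge the network by a factor $\widetilde\Theta(d/\gamma)$ for cross-entropy, and by $\widetilde\Theta(d/\gamma^2)$ for classification error. These factors do not depend on the number of data points, the size of the generator or the magnitude of the weights. The lower bounds hold under $\ell_\infty$ attacks and apply to all larger networks of bounded depth, whether or not they are ensembles. We also show that, for an ordinary fully connected architecture, the two orders of play can give nearly opposite outcomes (Theorem 2).

## 2 Background and Preliminaries

**Networks.** Each hidden unit applies ReLU to an affine function of the input and of units in earlier layers. The outputs are affine functions of the same kind. The *size* of a network is its number of weights and biases. We write $\mathcal F(s,L)$ for the functions on $\mathbb R^d$ computed with size at most $s$ and at most $L$ hidden layers. The wiring and the real weights are arbitrary.

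**Losses.** With $K$ classes, a network outputs $K$ logits, and the cross-entropy is $\ell_{\rm ce}(f(x),y)=-\ln\operatorname{softmax}(f(x))_y$. Unless stated otherwise, we take $K=2$, $y\in\{\pm1\}$ and scalar $f$. We then write the loss as $\ell(yf(x))$, where
$$\ell_{\rm ce}(t)=\ln(1+e^{-t}),\qquad \ell_{01}(t)=\mathbf 1[t\le0].$$

**Attacks.** A *dataset* $\mathcal D$ is a finitely supported distribution of pairs $(x,y)$. Let $B(x)$ be the closed $\ell_\infty$ ball of radius $\epsilon$ around $x$. As in [7], a generator is any measurable map with $g(x,y,z)\in B(x)$, where $z$ is independent continuous noise. The payoff is
$$\varphi(f,g)=\mathbb E_{(x,y)\sim\mathcal D,\,z}\ \ell\big(f(g(x,y,z)),y\big).$$
Our classes are invariant under rescaling the input, so we set $\epsilon=1$.

Throughout, $C$ denotes a universal constant that may change between occurrences, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

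## 3 The Minimax Gap

The two orders of play give the NoBox and whitebox values
$$\mathrm{NB}(\mathcal F)=\sup_g\inf_{f\in\mathcal F}\varphi(f,g),\qquad \mathrm{WB}(\mathcal F)=\inf_{f\in\mathcal F}\sup_g\varphi(f,g).$$
Always $\mathrm{NB}(\mathcal F)\le\mathrm{WB}(\mathcal F)$. Following [12], we seek a reverse inequality in which the whitebox defender is given a larger network.

**Definition 1.** The *minimax gap* at overparameterization $k$ is
$$\mathrm{Gap}(d,s,L,k)=\sup_{\mathcal D}\Big[\mathrm{WB}\big(\mathcal F(ks,L+6)\big)-\mathrm{NB}\big(\mathcal F(s,L)\big)\Big].$$

**Connection with transferability.** Suppose the gap is at most $\gamma$ and every network in the larger class has whitebox loss at least $\alpha$. Then one generator forces loss at least $\alpha-\gamma$ on every network in $\mathcal F(s,L)$, whatever its architecture and however it was trained.

**Mixtures.** We use the following standard reformulation; see also [21].

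**Lemma 1.** *For either loss, the supremum defining $\mathrm{NB}(\mathcal F)$ is attained, and*
$$\mathrm{NB}(\mathcal F)=\inf_\mu\ \mathbb E_{\mathcal D}\max_{x'\in B(x)}\mathbb E_{f\sim\mu}\,\ell(f(x'),y),$$
*where $\mu$ ranges over finitely supported distributions on $\mathcal F$. The upper bound on $\mathrm{NB}(\mathcal F)$ holds for every distribution $\mu$.*

## 4 Theoretical results

Complete proofs are in the supplementary materials.

**Theorem 1.** *There is a universal constant $C$ such that, whenever $L\ge3$, $s\ge2$, $CL^2\ln s\le d\le s$ and $1\le k\le s$,*
$$\frac1C\min\Big\{1,\frac{d}{kL^2\ln s}\Big\}\le\mathrm{Gap}_{\rm ce}\le C\min\Big\{1,\frac{dL\ln^2 s}{k}\Big\},$$
$$\frac1C\min\Big\{1,\sqrt{\frac{d}{kL^2\ln s}}\Big\}\le\mathrm{Gap}_{01}\le C\min\Big\{1,\sqrt{\frac{dL\ln s}{k}}\Big\}.$$
*The lower bounds are witnessed by datasets with $s^{O(1)}$ points.*

At fixed depth, the gap is therefore of constant order until $k$ is about $d$. Beyond that point, its rate of decay depends on the loss.

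### 4.1 A first example: one fully connected architecture

Let $\mathcal M(w)$ be the class of fully connected networks with three hidden layers of width $w$ and no skip connections. Let $H_0$ be the loss of guessing on balanced labels: $\ln2$ for cross-entropy and $1/2$ for classification error.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. Suppose that $P\ge\max\{d,w,2\}$, $L\ge1$, $\ln P\le c_\delta d$ and $PL^2\ln P\le c_\delta w^2d$. Then, for either loss, some dataset satisfies*
$$\mathrm{NB}(\mathcal M(w))\le\delta\qquad\text{and}\qquad\mathrm{WB}(\mathcal F(P,L))\ge H_0-\delta.$$

Once $\min\{d,w\}$ exceeds a large enough multiple of $\ln(dw)$, we may take $L=3$ and let $P$ be the size of the architecture itself. The same class then has NoBox value at most $\delta$ and whitebox value at least $H_0-\delta$. So the convexity assumption of [7] cannot be replaced by an assumption that the network is wide.

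### 4.2 Upper bounds: merging a mixture into one network

For cross-entropy, one larger network nearly dominates a mixture at every input and label simultaneously.

**Proposition 1.** *For every $K$ there is a constant $C_K$ with the following property. Let $s\ge2$, $L\ge1$ and $1\le k\le s$, and let $\mu$ be a finitely supported distribution on $K$-class networks in $\mathcal F(s,L)$. Then some $F\in\mathcal F(ks,L+6)$ satisfies*
$$\ell_{\rm ce}(F(x),y)\le\mathbb E_{f\sim\mu}\,\ell_{\rm ce}(f(x),y)+C_K\frac{dL\ln^2s}{k}\qquad\text{for all }x\in\mathbb R^d\text{ and all }y.$$

*Proof sketch.* Sample about $k$ networks and average their predicted probabilities. Where the predictions have variance $V$, the uniform sampling error is roughly $\sqrt{Vd/k}+d/k$. Averaging also gains a multiple of $V$ in Jensen's inequality. The net cost is $\widetilde O(d/k)$ for every $V$.

Because the bound is pointwise, it applies to arbitrary compact perturbation sets. It also applies to the regularized game $\varphi_\lambda$ of [7], with the error multiplied by $1+\lambda$.

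**Proposition 2.** *For binary classification error, $s\ge2$, $L\ge1$, $1\le k\le s$ and every dataset,*
$$\mathrm{WB}(\mathcal F(ks,L+1))\le\mathrm{NB}(\mathcal F(s,L))+C\sqrt{dL\ln s/k}.$$

### 4.3 Lower bounds: datasets that separate the threat models

Our datasets consist of many clusters, each with a hidden direction. A whitebox defender needs about $d$ bits about a direction to use it, whereas a random network can manage with less than one bit per cluster.

This alone gives no gap when $k\gg d$, because the larger network could concentrate on a few clusters and classify them perfectly. We prevent this by making each cluster a chain of $J$ levels whose perturbation sets touch. Even full knowledge of a cluster then gains only $O(1/J)$.

**Construction.** By Kashin's theorem [17], in the dual form of [20], there is a universal $\kappa\in(0,1]$ with the following property. For each $m$, some $A\in\mathbb R^{m\times2m}$ satisfies $AA^\top=I$ and
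$$\text{every }u\in\mathbb R^m\text{ equals }A\xi\text{ for some }\xi\text{ with }\|\xi\|_\infty\le\frac{\|u\|_2}{\kappa\sqrt m}.\tag{1}$$

Fix positive integers $n,h,J,m$ with $2m+3\le d$, and an amplitude $\Lambda\ge1$. A *cluster* is a pair $c=(a,i)\in[n]\times[h]$, and it carries a vector $v_c\in\{\pm1\}^m$. For a level $j\in[J]$, a label $y$ and a noise vector $\zeta\in\ker A$, put
$$x(c,j,y,\zeta)=\big(4a,\ 4i,\ 4j+y,\ \ y(-1)^j\Lambda A^\top v_c+\zeta\big),\tag{2}$$
padded with zeros.

To sample from $\mathcal D$, draw $c$ and $j$ uniformly, and draw $\zeta$ uniformly from a finite list $Z\subset\ker A$, all independently. Then draw $y$ with probability $\pi_j(y)$. We use either *flat* weights $\pi_j(y)=1/2$ or *graded* weights $\pi_j(y)=1/(1+e^{-yj/J})$. Set
$$H_j=\inf_{t\in\mathbb R}\sum_y\pi_j(y)\ell(yt),\qquad H=\frac1J\sum_jH_j.$$
Thus $H$ is the best loss achievable from knowledge of the level alone.

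**Proposition 3.** *For all $\Lambda\ge1$ and $\delta\in(0,1)$ there is $c_1>0$ with the following property. Suppose that*
$$d\le P,\qquad n,h,J\le P^2,\qquad\ln P\le c_1m,\qquad PL^2\ln P\le c_1nhm.$$
*Then, for either loss and either weighting, there are vectors $v_c$ and a list $Z$ of length $P^{O(1)}$ such that*
$$\mathrm{WB}(\mathcal F(P,L))\ge H-\delta/J.$$

*Proof sketch.* For a fixed classifier, concentration of measure and (1) let the attacker remove the benefit of knowing $v_c$, except with probability $e^{-\Omega(m)}$. The clusters are independent, so we can take a union bound over a finite family of partial functions that represents all networks. The chain limits the gain on the few exceptional clusters.

**Proposition 4.** *Let $\Lambda=6$ and let $h$ be odd. For cross-entropy, use graded weights and $J=21h$. For classification error, use flat weights and $J=\lceil\sqrt{3h}\rceil$. Then, for all $v_c$ and $Z$,*
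$$\mathrm{NB}\big(\mathcal F(C(n+h+m),3)\big)\le H-\frac1{12J}.$$

*Proof sketch.* The network reads one random row of $A$ and stores one bit for each block of $h$ clusters. This gives a predictor with bias of order $h^{-1/2}$. Scaled to have mean margin of order $1/J$, it has variance of order $h/J^2$. Classification error tolerates constant variance, which allows $h\asymp J^2$. Cross-entropy charges for the variance, which forces $h\asymp J$. Since Proposition 3 asks for $h\approx k/d$, these choices give the two exponents in Theorem 1.

## 5 Related Work

The closest result is that of Gidel et al. [12]. For bilinear payoffs with bounded, Lipschitz parameterizations, they reach accuracy $\gamma$ with $\widetilde O(p/\gamma^2)$ copies of a network, where $p$ counts the opponent's parameters. An unrestricted attack on $N$ points has at least $Nd$ degrees of freedom. Głuch et al. [13] use a minimax argument to relate transferable attacks, defenses and watermarks for computationally bounded players.

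Sparsifying a mixture by sampling goes back to Adleman [1]. Moran and Yehudayoff [22] control it through the dual VC dimension, and Ahmadi et al. [2] use sampling to derandomize robust classifiers. Gnecco-Heredia et al. [14] show that some threshold of a binary mixture is as robust as the mixture. Proposition 2 combines these known ideas. Rates of order $1/k$ for mixtures under logarithmic loss are known for a fixed distribution [19], whereas Proposition 1 is uniform over inputs.

Our lower bound pairs concentration with a union bound, as does the law of robustness of Bubeck and Sellke [9]. That law concerns the Euclidean Lipschitz constant of interpolants with bounded weights, and Shmalo [24] removes the weight bound for two-layer networks. Kim et al. [18] bound the size needed for robust memorization. These works compare robust fitting with ordinary fitting, and do not compare the two orders of play.

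We handle real weights with the comparison-query theorem of Kane, Lovett and Moran [16]. The one-bit encoding in Proposition 4 is the majority random access code with shared randomness [4]. A related inverse-square dependence on the margin appears in boosting [3].

## 6 Conclusion

The minimax theorem for adversarial example games extends to ReLU networks at the price of a factor of about $d$ in size, and this price is necessary. Our bounds leave a logarithmic gap and a polynomial gap in the depth. The lower bounds use constructed datasets, so the gap may be smaller on natural images. We do not address the smallest possible generator or the convergence of gradient descent-ascent.

## Broader Impact

This work gives no new attack algorithm. Theorem 2 does carry a warning for evaluation: the absence of any attack that transfers across an architecture does not imply that the architecture contains a robust model.

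---

# Supplementary Materials

## A Upper bounds

### A.1 Proof of Lemma 1

A generator amounts to a probability measure on $B(x)$ for each of the finitely many data points. These tuples of measures form a weakly compact convex set. The payoff $\mathbb E_{f\sim\mu}\varphi(f,g)$ is finite and affine in each argument. It is upper semicontinuous in $g$, because networks are continuous and both losses are upper semicontinuous.

Under these conditions, Fan's theorem [10] gives $\max_g\inf_\mu=\inf_\mu\max_g$. On the right, the maximum is taken separately at each data point. The last assertion of the lemma follows from $\inf_f\varphi(f,g)\le\mathbb E_\mu\varphi(f,g)$. ∎

### A.2 Sampling from a mixture

**Lemma 2.** *Let $s\ge2$, let $\mu$ be finitely supported on scalar networks in $\mathcal F(s,L)$, and let $\hat\mu$ be the empirical distribution of $r$ independent draws. With probability at least $1-\delta$, every set $E$ of the form $\{f:f(x)>t\}$ or $\{f:f(x)<t\}$ satisfies*
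$$|\hat\mu(E)-\mu(E)|\le\sqrt{\alpha\mu(E)}+\alpha,\qquad\alpha=C\,\frac{dL\ln(rs)+\ln(1/\delta)}r.$$

*Proof.* For a set system with growth function $\Pi$, the relative VC inequalities [8, Theorem 5.1] give this bound with $\alpha=4\ln(8\Pi(2r)/\delta)/r$.

To bound $\Pi(2r)$, fix $2r$ networks and vary $(x,t)\in\mathbb R^{d+1}$. Once the activation patterns of earlier layers are fixed, the at most $2rs$ pre-activations in the next layer are affine. By Sauer's lemma, they have at most $(2rs+1)^{d+1}$ positivity patterns. The same holds for the outputs minus $t$, and for their negatives. Hence $\Pi(2r)\le2(2rs+1)^{(d+1)(L+1)}$. ∎

### A.3 Proof of Proposition 1

Constants in this proof may depend on $K$. We may assume that $dL\ln^2s/k$ is below a small constant. Otherwise $F=0$ works once $C_K$ is large.

**Step 1: computing probabilities.** Put $\eta=(\ln s)/s$. Define three piecewise linear interpolants, each constant beyond its extreme knots:

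- $\mathrm{Exp}$ interpolates $e^t$ at $i\eta$, for $|i|\le s$;
- $\mathrm{Inv}$ interpolates $1/t$ at $e^{i\eta}$, for $0\le i\le s$;
- $\mathrm{Log}$ interpolates $\ln t$ at $e^{-i\eta}$, for $0\le i\le s$.

Applying one of them to an affine function of existing units takes two layers. The first holds the positive and negative parts of the argument. The second has one unit per knot and $O(s)$ parameters. So, for $f\in\mathcal F(s,L)$,
$$p^f_y=\mathrm{Inv}\Big(\sum_{y'}\mathrm{Exp}(f_{y'}-f_y)\Big)$$
is a network of size $O(s)$ and depth at most $L+4$, with values in $[1/s,1]$.

Write $\sigma_y=\operatorname{softmax}(f)_y$. The sum inside $\mathrm{Inv}$ is at least $1$, and it lies between $e^{-\eta}\min\{s,1/\sigma_y\}$ and $e^\eta(1/\sigma_y+K/s)$. Therefore
$$e^{-2\eta-K/s}\sigma_y\le p_y^f\le e^{2\eta}(\sigma_y+1/s).\tag{3}$$

Draw $f^1,\dots,f^r$ from $\mu$, and set
$$\bar p_y=\frac1r\sum_{i=1}^r p_y^{f^i},\qquad F_y=\mathrm{Log}(\bar p_y).$$
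In the scalar binary convention, we start from the logits $(f,0)$ and output the difference of the two $F_y$. The network $F$ has size $O(rs)$ and depth at most $L+6$. Choose $r\le k$ of order $k$ so that the size is at most $ks$. By (3), $\sum_y\bar p_y\le e^{2\eta+K/s}$, and so
$$\ell_{\rm ce}(F(x),y)\le-\ln\bar p_y(x)+4\eta+K/s.\tag{4}$$

**Step 2: the fast rate.** Apply Lemma 2 to the networks $p^f_y$ for each $y$, with $\delta=1/(2K)$. Fix a sample for which all $K$ conclusions hold, with $\alpha=\Theta(dL\ln s/k)$. In particular $1/s\le\alpha\le1$.

Fix $x$ and $y$, and let
$$U=\ln p_y^f(x)-\mathbb E_\mu\ln p_y^f(x).$$
Then $\mathbb E_\mu U=0$ and $|U|\le\ln s$. Let $\chi(u)=\frac12\int_0^u\operatorname{clip}(t)\,dt$. Comparing derivatives on each side of zero gives $e^u\ge1+u+\chi(u)$. The derivative of $u+\chi(u)$ lies in $[1/2,3/2]$.

Let $M_t=\mu(U>t)$ for $t>0$ and $M_t=\mu(U<t)$ for $t<0$. Lemma 2 covers these events. Writing expectations as integrals of tails, we obtain
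$$\mathbb E_{\hat\mu}e^U-1\ge\mathbb E_{\hat\mu}[U+\chi(U)]\ge\int_{-\ln s}^{\ln s}\Big(\frac{\min\{|t|,1\}}2M_t-\frac32\sqrt{\alpha M_t}-\frac32\alpha\Big)dt.$$

The sum of the first two terms of the integrand is at least $-\frac32\sqrt\alpha$. By completing the square, it is also at least $-9\alpha/(8\min\{|t|,1\})$. Use the first bound for $|t|\le\sqrt\alpha$ and the second elsewhere. The integral is then at least $-C\alpha\ln s$, which is at least $-1/2$ by our initial assumption. Taking logarithms gives
$$-\ln\bar p_y(x)\le\mathbb E_\mu[-\ln p^f_y(x)]+2C\alpha\ln s.\tag{5}$$
Combining (3), (4) and (5), and using $k\le s$, proves the proposition. ∎

**Remark (the generator can also be a network).** By (3)–(5), the same upper bound results if Lemma 1 is applied to the loss $-\ln p_y^f$. This loss is a bounded monotone function of a network of bounded size. It therefore has finite pseudo-dimension and obeys a uniform law of large numbers [5, 6]. At arbitrarily small cost, we may replace each conditional distribution of the optimal generator by a finite sample. The generator becomes a map on a finite set, which a ReLU network can compute. The size of that network depends on the dataset.

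### A.4 Proof of Proposition 2

We may assume that $dL\ln s/k$ is small. Fix $\mu$ and let $r=\lfloor k/4\rfloor$. Put $p(x)=\mu(f(x)>0)$. By Lemma 2, there are $f^1,\dots,f^r$ whose vote $\hat p(x)=\frac1r\sum_i\mathbf 1[f^i(x)>0]$ is uniformly within $\gamma=C\sqrt{dL\ln s/k}$ of $p$.

Let
$$p_M=\frac1r\sum_i\min\{1,\max\{0,Mf^i\}\}.$$
For every $\tau$, the function $p_M-\tau$ lies in $\mathcal F(ks,L+1)$. As $M\to\infty$, the continuous functions $p_M$ increase to $\hat p$. By compactness, $\min_{B(x)}p_M\to\min_{B(x)}\hat p$.

Take $\tau$ uniform on $(0,1)$. The expected whitebox error of $p_M-\tau$ is $1-\min_{B(x)}p_M$ at a positive example and $\max_{B(x)}p_M$ at a negative example. Since $\mathcal D$ is finite, for large $M$ each of these is at most
$$\max_{x'\in B(x)}\mathbb E_\mu\ell_{01}(yf(x'))+2\gamma.$$
Average over $\mathcal D$, fix a $\tau$ that does no worse than the average, and apply Lemma 1. ∎

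## B Lower bounds

### B.1 Reducing real weights to a finite family

**Lemma 3.** *Let $P\ge\max\{d,2\}$, let $W,T\ge2$ be integers, and let $0<\eta<1/2$. Let $\nu$ be a distribution on $\Omega=\{-W,\dots,W\}^d$. Let $Q:\mathbb R\to\mathbb R$ be constant on each of $(-\infty,t_1],(t_1,t_2],\dots,(t_T,\infty)$. There is a family $\mathcal B$ of maps $b:\Omega\to\mathbb R\cup\{\bot\}$ such that:*

1. *$\ln|\mathcal B|\le CPL^2\ln(PWT/\eta)$;*
2. *$\nu(b=\bot)\le\eta$ for every $b\in\mathcal B$;*
3. *for every $f\in\mathcal F(P,L)$, some $b\in\mathcal B$ equals $Q\circ f$ at every point of $\Omega$ where $b\ne\bot$.*

*Proof.* We use two published facts, in which signs take the values $-,0,+$.

(a) [16, Theorem 1.6 and Claim 4.1.] There is $n_0=O(M\ln(MW))$ with the following property. For any $\phi\in\mathbb R^M$ and any finite list of vectors $a_i\in\{-W,\dots,W\}^M$, all but $n_0$ of them are *inferred* from the others. Here $a_i$ is inferred if $\operatorname{sign}\langle a_i,\phi'\rangle=\operatorname{sign}\langle a_i,\phi\rangle$ for every $\phi'$ that gives the same signs as $\phi$ to all $a_j$ and $a_j-a_{j'}$ with $j,j'\ne i$. Repeated vectors are trivially inferred.

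(b) [15.] Any $N'\ge P$ polynomials of degree at most $D$ in $P$ variables have at most $(8eDN'/P)^P$ sign vectors.

There are $P^{O(P)}$ wirings, so it suffices to treat one, with parameters $\theta\in\mathbb R^P$. Add $T$ final units with pre-activations $f-t_i$. Together with the hidden units, this gives at most $P+T$ units.

Expand the pre-activation of a unit $u$ over the paths that reach it from an input or a bias:
$$f_u(x;\theta)=\langle a_u(x),\phi_u(\theta)\rangle.$$
The vector $\phi_u(\theta)$ lists the products of parameters along these paths. The corresponding entry of $a_u(x)$ is $0$ if an earlier unit on the path is inactive. Otherwise it is the input coordinate at which the path starts, or $1$ for a bias. For a final unit, append $-t_i$ to $\phi_u$ and $1$ to $a_u$. Thus $a_u(x)\in\{-W,\dots,W\}^M$ with $M\le(P+1)^{L+1}$. It depends on $\theta$ only through the activation pattern of earlier layers at $x$.

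Draw a sample $X=(x_1,\dots,x_N)$ from $\nu$, with $N=\lceil2(P+T)n_0/\eta\rceil$. The *type* of $\theta$ is the list of signs of all $f_u(x_i;\theta)$ and all $f_u(x_i;\theta)-f_u(x_j;\theta)$. Given the signs in earlier layers, those in the next layer are signs of at most $(P+T)N^2$ polynomials of degree at most $L+1$. By (b), the logarithm of the number of types is at most
$$P(L+1)\ln\big(CL(P+T)N^2\big)\le CPL^2\ln(PWT/\eta).$$
For each type, let $b(x)$ be the value of $Q(f(x;\theta))$ if it is the same for all $\theta$ of that type, and $\bot$ otherwise.

Fix $\theta$ and draw a fresh $x\sim\nu$. By (a) and exchangeability, with probability at least $1-\eta/2$ the vector $a_u(x)$ is inferred from $a_u(x_1),\dots,a_u(x_N)$ at $\phi_u(\theta)$ for every $u$. Suppose this happens, and let $\theta'$ have the same type as $\theta$.

The vectors $a_u(x_i)$ are the same for both parameters, so $\phi_u(\theta')$ satisfies the condition in (a). If the earlier layers have the same activation pattern at $x$ under both parameters, then $a_u(x)$ is also the same. Hence $f_u(x;\theta')$ and $f_u(x;\theta)$ have the same sign. By induction over layers, all signs at $x$ agree, and $b(x)\ne\bot$.

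By Markov's inequality, with probability at least $1/2$ over $X$, the type of $\theta$ satisfies $\nu(b=\bot)\le\eta$. There are at most $(T+1)^{|\Omega|}$ restrictions of $Q\circ f$ to $\Omega$. Choose one parameter vector for each. By a union bound, some collection of $O(|\Omega|\ln T)$ samples contains a successful sample for every chosen vector.

Let $\mathcal B$ consist of all maps arising from these samples that satisfy property 2. The number of samples adds only $O(d\ln W+\ln T)$ to $\ln|\mathcal B|$. ∎

### B.2 Proof of Proposition 3

Taking $c_1$ small forces $m$ and $P$ to be as large as we wish in terms of $\Lambda$ and $\delta$. Put $\eta=P^{-3}$, so that $10\eta\le\delta/J$. Note that $H_j\le1$.

**Step 1: no classifier gains much on one cluster.** For $j<J$, the points $x(c,j,+1,\zeta)$ and $x(c,j+1,-1,\zeta)$ differ only in their third coordinates, which are $4j+1$ and $4j+3$. The attacker can move both to their midpoint. Let $t$ be the classifier's value there. Since $\pi_{j+1}(-1)\ge e^{-1/J}\pi_j(-1)$,
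$$\pi_j(+1)\ell(t)+\pi_{j+1}(-1)\ell(-t)\ge e^{-1/J}H_j\ge H_j-1/J.$$
Sum over $j<J$ and divide by $J$. This shows that
$$\text{every classifier has whitebox loss at least }H-2/J\text{ on every cluster.}\tag{6}$$

**Step 2: a reference distribution.** For now, let $\zeta$ be uniform on a centered cube of side $2m/\eta^3$ in an orthonormal basis of $\ker A$. For $u\in\{\pm1\}^m$, define
$$\hat x(c,j,u,\zeta)=\big(4a,\ 4i,\ 4j,\ \operatorname{round}(\Lambda A^\top u+\zeta)\big),$$
where each coordinate is rounded to a nearest integer. Let $\nu$ be the law of $\hat x$ when $c,j,u,\zeta$ are independent and uniform. It does not depend on the vectors $v_c$. With $W=P^{12}$, the grid $\Omega$ contains the support of $\nu$ and every integer point within distance $1$ of a point (2).

Place thresholds at the multiples of $\eta$ in $[-1/\eta,1/\eta]$. Let $Q$ map each bounded interval to its midpoint, and the two unbounded intervals to $-1/\eta$ and $1/\eta$. For either loss and all $t,y$,
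$$\ell(yQ(t))\le\ell(yt)+\eta,\qquad0\le\ell(yQ(t))\le2/\eta.$$

Lemma 3 gives a family $\mathcal B$, independent of the $v_c$, with $\ln|\mathcal B|\le CPL^2\ln P$. Put $\ell_b(x,y)=\ell(yb(x))$, with value $0$ when $b(x)=\bot$. Every $f\in\mathcal F(P,L)$ has some $b\in\mathcal B$ such that
$$\ell(yf(x))\ge\ell_b(x,y)-\eta\qquad\text{for all }x\in\Omega\text{ and both }y.\tag{7}$$

Fix $b$. Let $\Gamma_{c,j,y}(u)=\mathbb E_\zeta\,\ell_b(\hat x(c,j,u,\zeta),y)$, and let $\bar\Gamma_{c,j,y}$ be its mean over $u$. The point $\hat x$ does not depend on $y$. Hence, by the definition of $H_j$,
$$\mathbb E_j\sum_y\pi_j(y)\bar\Gamma_{c,j,y}\ge H-\nu(b=\bot\mid c).\tag{8}$$

**Step 3: choosing the vectors.** Since $0\le\Gamma\le2/\eta$, the set
$$U_{c,j,y}=\{u:\Gamma_{c,j,y}(u)\ge\bar\Gamma_{c,j,y}-\eta\}$$
has density at least $\eta^2/2$ in $\{\pm1\}^m$. Put $\rho=\kappa^2/(16\Lambda^2)$. Call $c$ *typical for $b$* if, for all $j$ and $y$, the vector $y(-1)^jv_c$ is within Hamming distance $\rho m$ of $U_{c,j,y}$.

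If two subsets of the cube are at Hamming distance at least $\rho m$, the product of their densities is at most $e^{-\rho^2m}$. To see this, let $D$ be the distance to the first set. The bounded differences inequality gives $\mathbb Ee^{tD}\,\mathbb Ee^{-tD}\le e^{t^2m/4}$, and we take $t=2\rho$.

Draw the $v_c$ independently and uniformly. A cluster is atypical with probability at most
$$4J\eta^{-2}e^{-\rho^2m}\le e^{-\rho^2m/2},$$
because $\ln P\le c_1m$. For fixed $b$, these events are independent across clusters. So more than a $\delta/4$ fraction of clusters is atypical with probability at most
$$2^{nh}e^{-\delta\rho^2nhm/8}\le e^{-\delta\rho^2nhm/16}<1/|\mathcal B|,$$
provided $c_1$ is small. Fix vectors $v_c$ for which this happens for no $b\in\mathcal B$.

**Step 4: attacking a typical cluster.** Let $c$ be typical for $b$. Fix $j$ and $y$, and write $v'=y(-1)^jv_c$. Choose $u\in U_{c,j,y}$ within Hamming distance $\rho m$ of $v'$. Then $\|\Lambda(u-v')\|_2\le\kappa\sqrt m/2$.

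By (1), there is $\xi$ with $A\xi=\Lambda(u-v')$ and $\|\xi\|_\infty\le1/2$. Decompose it orthogonally as
$$\xi=\Lambda A^\top(u-v')+\xi_0,\qquad\xi_0\in\ker A,\quad\|\xi_0\|_2\le\sqrt m.$$
Adding $\xi$ and then rounding moves each of these $2m$ coordinates by at most $1$. The third coordinate moves by exactly $1$. Therefore
$$\hat x(c,j,u,\zeta+\xi_0)\in B\big(x(c,j,y,\zeta)\big).$$

In the chosen basis of $\ker A$, the vector $\xi_0$ has $\ell_1$ norm at most $m$. So the laws of $\zeta$ and $\zeta+\xi_0$ differ by at most $\eta^3/2$ in total variation. Since $0\le\ell_b\le2/\eta$,
$$\mathbb E_\zeta\max_{x'\in\Omega\cap B(x(c,j,y,\zeta))}\ell_b(x',y)\ge\Gamma_{c,j,y}(u)-\eta\ge\bar\Gamma_{c,j,y}-2\eta.\tag{9}$$

**Step 5: making the dataset finite.** Define
$$\Phi_b(\zeta)=\frac1{nh}\sum_{c\text{ typical for }b}\mathbb E_j\sum_y\pi_j(y)\max_{x'\in\Omega\cap B(x(c,j,y,\zeta))}\ell_b(x',y).$$
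Let $\delta_b\le\delta/4$ be the fraction of atypical clusters. By (8) and (9), $\mathbb E\Phi_b\ge(1-\delta_b)H-3\eta$.

Let $Z$ consist of $\lceil2\eta^{-4}\ln(2|\mathcal B|)\rceil=P^{O(1)}$ independent copies of $\zeta$. By Hoeffding's inequality and a union bound, we can fix $Z$ so that the average of every $\Phi_b$ over $Z$ is at least $(1-\delta_b)H-4\eta$.

Now take any $f\in\mathcal F(P,L)$ and its map $b$. Use (7) on the typical clusters and (6) on the others. The whitebox loss of $f$ is at least
$$(1-\delta_b)H-5\eta+\delta_b(H-2/J)\ge H-\delta/J.\qquad∎$$

### B.3 Proof of Proposition 4

Four ReLUs compute the operation
$$t\otimes t'=\tfrac12\big(|t+t'|-|t-t'|\big)=\operatorname{sign}(tt')\min\{|t|,|t'|\}.$$

**The random network.** Draw $q\in[m]$ and $R\in\{\pm1\}^h$ independently and uniformly. For each $a\in[n]$, set
$$T_a=\operatorname{sign}\sum_{i=1}^hR_i\,v_{(a,i),q}.$$
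By symmetry,
$$\mathbb E[T_aR_i\mid q]=\beta\,v_{(a,i),q},\qquad\beta=\frac1h\,\mathbb E\Big|\sum_iR_i\Big|\in\Big[\frac1{\sqrt{3h}},\,1\Big].\tag{10}$$
The lower bound on $\beta$ follows from Hölder's inequality, because the sum has second moment $h$ and fourth moment at most $3h^2$.

Write an input as $x'=(x_1',x_2',x_3',\bar x)$, ignoring the padding. The first layer computes four piecewise linear functions:

- $T(x_1')$, equal to $T_a$ on $[4a-1,4a+1]$;
- $R(x_2')$, equal to $R_i$ on $[4i-1,4i+1]$;
- $S(x_3')$, which interpolates $S(4j)=(-1)^j$ and $S(4j\pm2)=0$ for $j\in[J]$;
- $G(\bar x)=\operatorname{clip}\big(2(A\bar x)_q/\Lambda\big)$.

Set
$$\psi=(T\otimes R)\otimes(S\otimes G),\qquad f=\frac1J\Big(\frac{x_3'}4+\frac\psi\beta\Big).$$
This network has three hidden layers. It uses only one row of $A$, so its size is $O(n+h+J+m)=O(n+h+m)$.

**Its margin.** Fix any $x'\in B(x(c,j,y,\zeta))$. Then $x_3'=4j+2yt$ for some $t\in[0,1]$, and $S=(-1)^j(1-t)$. Also
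$$A\bar x=y(-1)^j\Lambda v_c+A\xi,\qquad\|A\xi\|_2^2\le2m,$$
where $\xi$ is the perturbation of these $2m$ coordinates. Consequently,
$$G=y(-1)^jv_{c,q}\quad\text{for all but an }8/\Lambda^2\text{ fraction of }q.\tag{11}$$

For these $q$, we have $S\otimes G=yv_{c,q}(1-t)$. For every $q$, we have $|S\otimes G|\le1-t$ and $\psi=T_aR_i\,(S\otimes G)$. With $\Lambda=6$, (10) gives
$$\mathbb E[y\psi]\ge\beta(1-t)(1-16/\Lambda^2)\ge\beta(1-t)/2.$$
Hence $yf(x')=yj/J+D$, where $D=(t/2+y\psi/\beta)/J$ satisfies
$$\mathbb ED\ge\frac1{2J},\qquad D^2\le\frac9{4\beta^2J^2}\le\frac{27h}{4J^2}.\tag{12}$$

**Cross-entropy.** We have $\ell_{\rm ce}'\le-1/4$ on $[-1,1]$ and $\ell_{\rm ce}''\le1/4$ everywhere. With $J=21h$, Taylor's theorem and (12) give
$$\mathbb E\,\ell_{\rm ce}(yf(x'))\le\ell_{\rm ce}(yj/J)-\frac1{8J}+\frac{27h}{32J^2}\le\ell_{\rm ce}(yj/J)-\frac1{12J}.$$
Under graded weights, $\sum_y\pi_j(y)\ell_{\rm ce}(yj/J)=H_j$.

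**Classification error.** Here $\beta J\ge1$, so $|f(x')|\le3$. Use the network $f-\tau$, with $\tau$ independent and uniform on $[-3,3]$. Its error probability at $x'$ is
$$\frac12-\frac{\mathbb E[yf(x')]}6\le\frac12-\frac{yj}{6J}-\frac1{12J}.$$
Under flat weights, the middle term averages to zero and $H=1/2$.

Both bounds hold for every $x'$ in the ball. Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 1

The upper bounds follow from Lemma 1 and Propositions 1 and 2. The gaps are also at most $1$, as a constant classifier shows.

For the lower bounds, take $\Lambda=6$, $\delta=1/24$ and $P=\lfloor ks\rfloor$. Set $m=\lfloor c_0d\rfloor$ and $n=\lfloor c_0s\rfloor$, where $c_0$ is a small universal constant. Let $h$ be the least odd integer with
$$h\ge C_1kL^2\ln s/d,$$
and choose $J$ and the weights as in Proposition 4.

Since $\ln P\le2\ln s$ and $L+6\le3L$, a large enough $C_1$ gives $P(L+6)^2\ln P\le c_1nhm$. Now take the constant $C$ in the hypothesis $d\ge CL^2\ln s$ large in terms of $c_0$, $c_1$ and $C_1$. Then $\ln P\le c_1m$. Also $h\le2+C_1s/C$, so $h,J\le c_0s$.

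Thus Proposition 3 applies at depth $L+6$, and the networks of Proposition 4 have size at most $s$. On the resulting dataset,
$$\mathrm{WB}(\mathcal F(ks,L+6))-\mathrm{NB}(\mathcal F(s,L))\ge\frac1{12J}-\frac1{24J}=\frac1{24J}.$$
Finally, $h=O(\max\{1,kL^2\ln s/d\})$. We have $J=21h$ for cross-entropy and $J=O(\sqrt h)$ for classification error. ∎

### B.5 Proof of Theorem 2

Choose $M$ with $e^{-M}\le\delta/2$, and then $\Lambda$ with $8(M+1)/\Lambda^2\le\delta/2$. Use (2) with flat weights and
$$J=1,\qquad n=h=\lfloor w/10\rfloor,\qquad m=\lfloor(d-3)/2\rfloor.$$
For small $c_\delta$, the hypotheses force $d$ and $w$ to be large and imply those of Proposition 3. This gives a dataset with $\mathrm{WB}(\mathcal F(P,L))\ge H_0-\delta$.

Draw $q\in[m]$ uniformly, and build a network as follows. The first layer computes $G$ from §B.3, together with trapezoids $I_a(x_1')$ and $I_i(x_2')$ for $a,i\in[n]$. Here $I_a$ equals $1$ on $[4a-1,4a+1]$ and vanishes outside $[4a-2,4a+2]$. This takes $8n+2\le w$ units.

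The second layer carries $G+1$ and computes, for each $a$,
$$\operatorname{ReLU}\Big(I_a(x_1')+\sum_{i:\,v_{(a,i),q}=1}I_i(x_2')-1\Big).$$
On the balls of cluster $c$, the sum $V$ of these $n$ units equals $\mathbf 1[v_{c,q}=1]$.

The third layer computes $f=M\big((1-2V)\otimes G\big)$. Thus $f\in\mathcal M(w)$ and $|f|\le M$. By (11), at each fixed point of each ball, $yf=M$ with probability at least $1-8/\Lambda^2$. For either loss, the expected loss at that point is at most
$$e^{-M}+8(M+1)/\Lambda^2\le\delta.$$
Lemma 1 gives $\mathrm{NB}(\mathcal M(w))\le\delta$. ∎
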